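# Edge Agreement of Sampled Second-order Multi-agent Systems with a Shared Zooming Variable: the Cost of Avoiding Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how many quantization levels second-order edge agreement needs when all edges share one zooming variable, as in the scheme of Zeng, Wang, Zheng and Zhao, and are read once per sampling period $\tau\le1$. Consider a quasi-strongly connected digraph with $N$ nodes, maximum degree $d$ and least spanning-tree depth $D$. Suppose that the zooming schedule is fixed in advance and that the edge state must decay like $\theta^{-k}$ over $k$ samples, where $\theta\ge d+2$.

If the quantizers must eventually be unsaturated, the least number of bits per scalar reading is $D\log_2\theta+O(\log N)$. The lower bound covers arbitrary deterministic controllers with memory and any set of initial states of positive measure. If a supervisor adapts the zoom using finitely many commands, order $\theta^D$ levels are still necessary, with a constant depending on $N$ and the number of commands.

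In contrast, with the same quantizer and a geometric zooming-in law, a controller that saturates on purpose needs only $4\log_2\theta+O(1)$ bits on every such digraph. Both constructions assume noise-free dynamics and a known bound on the initial disagreement. Finally, the bounds are evaluated on directed rings.

## 1. Introduction

Agreement in a multi-agent system depends both on the network topology [1] and on the precision of the data available to each agent. When agents measure relative states, it is natural to work with the edge state and ask that it converge to zero [2]. Static quantization of relative states is analysed in [3] for first-order agents and in [4] for second-order agents.

The zooming technique of [5, 6] obtains exact convergence from finitely many levels by shrinking the quantizer together with the state. It was applied to average consensus in [7]. With predictive encoders and a common scaling function, one bit per link suffices for single integrators on connected undirected graphs [8]. Two bits suffice for double integrators [9], and oscillators are treated in [10]. A shared step size driven by zoom-in, hold and zoom-out decisions is used in [11]. Zeng, Wang, Zheng and Zhao [12] consider double integrators on digraphs. They quantize all edge states directly with one zooming variable, which decreases geometrically after an initial stage. They prove agreement when the range is large enough to keep every quantizer unsaturated.

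These results give sufficient numbers of levels for particular protocols. On the necessity side, the counting argument behind the data-rate theorem [13, 14] shows that contraction by a factor $\theta$ per sample needs order $\theta$ levels per scalar. To our knowledge, no earlier result determines what the shared zoom of [12] costs, or whether avoiding saturation is the right design principle for it.

We address both questions for the sampled form of this architecture. There are three contributions. Firstly, for zooming schedules fixed in advance, $\tau\le1$ and $\theta\ge d+2$, the least number of levels without saturation is $\theta^D$ up to a factor polynomial in $N$, on every quasi-strongly connected digraph. Secondly, a supervisor that sees all readings and broadcasts one of $J$ commands per sample cannot lower the order $\theta^D$, for fixed $N$ and $J$. Thirdly, order $\theta^4$ levels suffice on every such digraph once saturation is allowed. On deep networks, avoiding saturation therefore costs an exponential factor in levels. The constructions are for noise-free agents with a known initial bound.

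Several ingredients are borrowed. Changing one agent's initial value at a time is a standard argument in distributed computing [15]. The radius of a graph is known to be the number of rounds needed for failure-free consensus [16], and related bounds for linear iterations appear in [17]. Those results concern a latency that is paid once. Here we show that a shared, unsaturated zoom makes the network pay it repeatedly. Our saturating controller uses the classical idea of signalling through the plant [18, 19].

Section 2 sets up the model. Section 3 proves the lower bounds and gives the two constructions. Section 4 contains a numerical example, and Section 5 concludes.

## 2. Basic Notions and Preliminaries

### 2.1. Graph and Norms

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the induced matrix norm, $\mathbf e_j$ for the $j$-th unit vector and $\mathbf 1$ for the all-ones vector.

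Let $\mathcal G$ be a digraph on $N\ge2$ nodes, without loops or parallel edges. An edge $(j,i)$ means that agent $i$ measures agent $j$. Throughout, $\mathcal G$ is quasi-strongly connected, that is, it has a directed spanning tree. Let $d$ be the largest number of edges, incoming and outgoing together, incident with one node.

Let $\operatorname{dist}(j,i)$ be the length of a shortest directed path from $j$ to $i$, or $\infty$ if there is none. The *radius*
$$D=\min_j\max_i\operatorname{dist}(j,i)$$
is the least depth of a spanning tree. For every $j$ there is an $i$ with $\operatorname{dist}(j,i)\ge D$.

We will use the Loomis–Whitney inequality [20]. If $S\subset\mathbb R^N$ is a bounded finite union of polyhedra and $\pi_j$ deletes coordinate $j$, then
$$\operatorname{vol}_N(S)^{N-1}\le\prod_{j=1}^N\operatorname{vol}_{N-1}(\pi_jS).\tag{1}$$

### 2.2. Multi-agent System with a Shared Dynamic Quantizer

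The agents obey $\dot x_i=v_i$, $\dot v_i=u_i$ in $\mathbb R^n$. With $z_i(k)=(x_i(k\tau),v_i(k\tau))$,
$$z_i(k+1)=Az_i(k)+g_i(k),\qquad A=\begin{bmatrix}I&\tau I\\0&I\end{bmatrix},\qquad\|A^s\|=1+s\tau .$$
An input equal to $u'$ on the first half of a period and $u''$ on the second half gives
$$g_i(k)=\Big(\tfrac{\tau^2}{8}(3u'+u''),\ \tfrac\tau2(u'+u'')\Big).\tag{2}$$
Hence an agent can realize any value of $g_i(k)$.

The disagreement is $V(k)=\max_{i,j}|z_i(k)-z_j(k)|$. The edge state $z_e$, which stacks $z_j-z_i$ over all edges, satisfies $|z_e|\le V\le(N-1)|z_e|$.

We use the quantizer of [12], with an even number $K$ of levels, step $\delta=\mu\Delta$ and range $K\delta/2$, where $\mu$ is the zooming variable:
$$q_\delta(s)=\begin{cases}(\lfloor s/\delta\rfloor+\frac12)\delta,&|s|<K\delta/2,\\[2pt] \operatorname{sgn}(s)(K-1)\delta/2,&\text{otherwise.}\end{cases}$$
It acts componentwise, and its error is at most $\delta/2$ when $|s|\le K\delta/2$. At sample $k$ all edges use the same step $\delta_k>0$. The sample is *saturated* if $|z_e(k)|>K\delta_k/2$.

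A *scheme with $J$ commands* has a fixed $\delta_0$ and operates as follows at sample $k$.

1. For each edge $(j,i)$, agent $i$ receives the reading $q_{\delta_k}(z_j(k)-z_i(k))$.
2. A supervisor, knowing all readings so far, broadcasts a command $\sigma_k\in\{1,\dots,J\}$. The step $\delta_{k+1}$ is a function of $\sigma_0,\dots,\sigma_k$.
3. Agent $i$ chooses its input for the next period as a function of all readings and commands it has received.

These functions are deterministic but otherwise arbitrary. They may depend on $k$, $i$ and $\mathcal G$. If $J=1$ the scheme is *scheduled*, and $(\delta_k)$ is an arbitrary sequence fixed in advance.

Let $\theta>1$. A scheme *achieves $\theta$* if $V(k)=O(\theta^{-k})$ on a set of initial states of positive Lebesgue measure. It does so *without saturation* if the set can be chosen so that each of its trajectories has only finitely many saturated samples. No uniformity in the initial state is required.

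**Remark 1.** In [12] the quantizer acts in continuous time, so its output may switch arbitrarily often and $K$ does not bound the data rate. Sampling turns the bit count in Remark 1 of [12] into a data rate. All results below concern the sampled model. The sampled form of the policy in [12] has $J=2$, the command being the announcement that zooming out has ended.

## 3. Quantization Levels for Edge Agreement under Directed Graph

### 3.1. Reduced Model Associated with One Coordinate

Let $y\in\mathbb R^N$ collect the first coordinates of $x_1(0),\dots,x_N(0)$, and fix all other initial coordinates. Let $\xi_i(k;y)$ be the first position coordinate of agent $i$ at sample $k$.

A *cell of order $k$* is the set of all $y$ that produce a given list of readings, on all edges, at samples $0,\dots,k$. The only cell of order $-1$ is $\mathbb R^N$.

**Lemma 1.**

(a) There are finitely many cells of order $k$, and each is a convex polyhedron, not necessarily closed. On each of them, the inputs before time $(k+1)\tau$ and the steps $\delta_0,\dots,\delta_{k+1}$ do not depend on $y$.

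(b) An axis-parallel segment of length $l$ in a cell of order $k-1$ meets at most $\min\{dK,\ d+1+dl/\delta_k\}$ cells of order $k$.

(c) Replacing $y$ by $y+\eta\mathbf 1$ preserves all readings, commands and values $V(k)$, and adds $\eta$ to every $\xi_i$.

**Proof.** The readings determine the commands, steps and inputs. On a cell of order $k-1$ we therefore have $\xi_i(k;y)=y_i+\text{const}$, and all other coordinates of the state are constant. Each new reading confines a difference $y_j-y_i$ to an interval. This gives (a) by induction.

Along a segment parallel to $\mathbf e_j$, only the readings on the at most $d$ edges incident with $j$ vary. Each is monotone and changes value at most $\min\{K-1,\ 1+l/\delta_k\}$ times. This gives (b).

Part (c) follows by induction on $k$, because readings depend only on differences. ∎

**Lemma 2.** Let $y,y'$ lie in one cell of order $k$ and differ only in coordinate $j$. Suppose that they also produce the same commands $\sigma_{k+1},\dots,\sigma_{k+D-1}$. Then $\xi_i(k+D;y)=\xi_i(k+D;y')$ whenever $\operatorname{dist}(j,i)\ge D$.

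**Proof.** We show, for $r=0,\dots,D-1$, that each agent with $\operatorname{dist}(j,i)>r$ receives the same readings in both runs through sample $k+r$. Such an agent has the same initial state and receives the same commands. Its states therefore agree through sample $k+r+1$.

The case $r=0$ is the hypothesis. If $\operatorname{dist}(j,i)>r+1$, then $i$ and all its in-neighbours are at distance greater than $r$ from $j$. Their states agree through sample $k+r+1$, and so do the readings of $i$. Taking $r=D-1$ proves the lemma. ∎

Both lower bounds start from the following reduction. Suppose that a scheme achieves $\theta$. The argument for Lemma 1(a) shows that each $z_i(k)$ is piecewise affine in the full initial state, so all sets below are measurable.

By countable additivity and Fubini's theorem, we can fix the other initial coordinates, an integer $m$, and a set $Y\subset\mathbb R^N$ of positive measure such that
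$$V(k;y)\le m\theta^{-k}\qquad(y\in Y,\ k\ge0).\tag{3}$$
If $\theta$ is achieved without saturation, we can also require
$$V(k;y)\le NK\delta_k/2\qquad(y\in Y,\ k\ge m).\tag{4}$$
By the Lebesgue density theorem there is an axis-parallel cube $Q$, of side $\ell$, such that
$$\mathbb P(y\notin Y)<\frac1{2(N+1)}.\tag{5}$$
Here and below, $\mathbb P$ and $\mathbb E$ refer to a uniformly distributed $y\in Q$.

### 3.2. Main Results: Lower Bounds

**Theorem 1.** *If a scheduled scheme achieves $\theta$, then $K\ge\theta/d$. If it achieves $\theta$ without saturation, then*
$$K\ \ge\ \frac{\theta^{D-1}(\theta-d-1)}{2dN^3}.\tag{6}$$

**Proof.** Let $n_k$ be the largest number of cells of order $k$ met by an axis-parallel segment in $Q$. Applying Lemma 1(b) to each piece of such a segment gives
$$n_k\le dK\,n_{k-1},\qquad n_k\le(d+1)n_{k-1}+d\ell/\delta_k.\tag{7}$$
We claim that for each $k\ge0$ some point of $Y$ satisfies
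$$V(k+D)\ge\frac{\ell}{4N^2n_k}.\tag{8}$$

Put $\eta=\ell/(2Nn_k)$. For random $y\in Q$ define $y^0=y$ and $y^j=y^{j-1}+\eta\mathbf e_j$, so that $y^N=y+\eta\mathbf 1$. Consider three kinds of failure.

- Some $y^j$ lies outside $Q$. This has probability at most $N\eta/\ell$.
- For some $j$, the points $y^{j-1},y^j$ lie in $Q$ but in different cells of order $k$. Each axis-parallel segment has at most $n_k-1$ division points, so this has probability at most $N(n_k-1)\eta/\ell$.
- Some $y^j$ lies in $Q\setminus Y$. By (5), this has probability less than $1/2$.

The first two bounds add up to $1/2$. Hence there is a choice of $y$ for which $y^0,\dots,y^N$ all lie in $Y$ and in one cell of order $k$.

For each $j$, Lemma 2 gives an agent $i$ with $\xi_i(k+D;y^{j-1})=\xi_i(k+D;y^j)$. Comparing agent 1 with that agent yields
$$|\xi_1(k+D;y^j)-\xi_1(k+D;y^{j-1})|\le V(k+D;y^j)+V(k+D;y^{j-1}).$$
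By Lemma 1(c), the total change in $\xi_1$ from $y^0$ to $y^N$ is $\eta$. Thus $V(k+D;y^j)\ge\eta/(2N)$ for some $j$, which proves (8).

Combining (8) with (3) gives
$$n_k\ge\frac{\ell\,\theta^{k+D}}{4N^2m}.\tag{9}$$
The first inequality in (7) now implies $\theta\le dK$.

Suppose next that (4) holds. For $k\ge\max\{m,D\}$, combine (4) with (8) at index $k-D$. This gives $\ell/\delta_k\le2N^3Kn_{k-D}$, so by (7)
$$n_k\le(d+1)n_{k-1}+2dN^3K\,n_{k-D}.$$
If (6) fails, then $(d+1)\theta^{-1}+2dN^3K\theta^{-D}<1$. The same inequality holds with $\theta$ replaced by some $\vartheta\in(1,\theta)$. Induction gives $n_k=O(\vartheta^k)$, contradicting (9). ∎

**Remark 2.** Inequality (4) holds whenever the unsaturated edges connect all nodes, with directions ignored. So if $K$ violates (6), then on almost every trajectory with $V(k)=O(\theta^{-k})$, an entire cut of $\mathcal G$ is saturated infinitely often.

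**Remark 3.** Theorem 1 also covers the sampled policy of [12]. Trajectories whose zooming-out stage ends at a given sample belong to one scheduled scheme, and there are only countably many such samples.

If the supervisor keeps intervening, then $\delta_k$ depends on $y$ and the commands carry information across the network. A single point satisfying (8) is no longer enough. The next lemma gives a similar estimate for most points.

**Lemma 3.** Let $R$ be an axis-parallel cube of side $w$ contained in a cell of order $k$, and let $\varepsilon>0$. The fraction of $R$ on which $V(k+D)\le\varepsilon w$ is at most $C_NJ^{D-1}\varepsilon^{1/(N-1)}$, where $C_N$ depends only on $N$.

**Proof.** Write $\xi_i(y)=\xi_i(k+D;y)$, and fix the commands $\sigma_{k+1},\dots,\sigma_{k+D-1}$. Let $S_0$ be the set of points of $R$ that produce these commands and satisfy $V(k+D)\le\varepsilon w$.

By Lemma 1(c), all points of $S_1=S_0+\mathbb R\mathbf 1$ lie in the same cell, produce the same commands and satisfy the same bound. Define
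$$S=\{y\in S_1:\ 0\le\xi_1(y)\le\varepsilon w\}.$$
Consider a line $\eta\mapsto y+\eta\mathbf 1$ that meets $S_0$. It meets $S_0$ in a parameter set of length at most $w$, and it meets $S$ in a parameter interval of length $\varepsilon w$. Therefore $\operatorname{vol}_NS\ge\varepsilon\operatorname{vol}_NS_0$.

Fix $j$ and choose $i$ with $\operatorname{dist}(j,i)\ge D$. By Lemma 2, on $S_1$ the value $\xi_i(y)$ depends only on $\pi_jy$. It increases by $\eta$ when $\pi_jy$ is shifted by $\eta\mathbf 1$, and on $S$ it lies in $[-\varepsilon w,2\varepsilon w]$. Hence each line parallel to $\mathbf 1$ in $\mathbb R^{N-1}$ meets $\pi_jS$ in a parameter set of length at most $3\varepsilon w$.

The lines that meet $\pi_jS$ also meet $\pi_jR$. They are indexed by $N-2$ coordinate differences, each ranging over an interval of length $2w$. Thus
$$\operatorname{vol}_{N-1}(\pi_jS)\le3\varepsilon w(2w)^{N-2}.$$
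Inequality (1) gives
$$\varepsilon\operatorname{vol}_NS_0\le(3\cdot2^{N-2}\varepsilon)^{N/(N-1)}w^N.$$
Divide by $\varepsilon w^N$ and sum over the $J^{D-1}$ command sequences. ∎

**Theorem 2.** *For every $N$ and $J$ there is a constant $c>0$, depending only on $N$ and $J$, such that every scheme with $J$ commands that achieves $\theta$ without saturation has $K\ge c\,\theta^D$.*

**Proof.** Take $Y$ and $Q$ satisfying (3)–(5), and define
$$U_{-1}=1/\ell,\qquad U_k=\max\{2(d+1)U_{k-1},\ 1/\delta_k\}.$$
The function $U_k$ is constant on cells of order $k-1$.

*Width of a typical cell.* Fix $j$. Let $L_k(y)$ be the length of the maximal segment through $y$, parallel to $\mathbf e_j$, that lies in $Q$ and in the order-$k$ cell of $y$. By Lemma 1(b), the mean of $1/L_k$ over such a segment of order $k-1$ is at most $(d+1)/L_{k-1}+d/\delta_k$. Consequently
$$\mathbb E\frac1{L_kU_k}\le\frac12\,\mathbb E\frac1{L_{k-1}U_{k-1}}+d.$$
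Since $L_{-1}U_{-1}=1$, all these expectations are at most $2d$.

Let $0<t\le1$. The probability that $y$ is within $t/U_k$ of an end of its segment is at most $\mathbb E[2t/(L_kU_k)]\le4dt$. So, except with probability $4dNt$, all $2N$ points $y\pm(t/U_k)\mathbf e_j$ lie in $Q$ and in the cell of $y$. By convexity, so does the maximum-norm ball of radius $w=t/(NU_k)$ about $y$. That ball contains the cube of the grid $w\mathbb Z^N$ in which $y$ lies.

*Disagreement after $D$ samples.* The mesh $w$ is constant on each cell. Take, for each cell, the half-open grid cubes contained in both that cell and $Q$. These cubes are pairwise disjoint. Applying Lemma 3 to each with $\varepsilon=t$ gives
$$\mathbb P\big(U_kV(k+D)\le t^2/N\big)\le4dNt+C_NJ^{D-1}t^{1/(N-1)}.$$
Put $Z_k=\max\{1,\ 1/(U_kV(k+D))\}$. The last estimate gives $\ln Z_k$ an exponential tail, uniformly in $k$. Since $d<2N$ and $D<N$,
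$$\mathbb E\ln Z_k\le C\tag{10}$$
for a constant $C$ depending only on $N$ and $J$.

*Growth of $U_k$.* On $Y\cap Q$, for $k\ge\max\{m,D\}$, inequality (4) gives $1/\delta_k\le NKZ_{k-D}U_{k-D}$. Let $\vartheta=\max\{2(d+1),(NK)^{1/D}\}$. Induction on $k$ gives
$$U_k\le C'\vartheta^k\prod_{0\le l<k}Z_l,$$
where $C'$ bounds the finitely many values taken by $U_l$ for $l<\max\{m,D\}$. By (3),
$$\theta^{k+D}\le mZ_kU_k\le mC'\vartheta^k\prod_{0\le l\le k}Z_l$$
almost everywhere on $Y\cap Q$.

Take logarithms and average over $Y\cap Q$, which has probability greater than $1/2$. Use (10), divide by $k$ and let $k\to\infty$. We obtain
$$\theta\le e^{2C}\vartheta\le2e^{2C}(d+1)(NK)^{1/D}.$$
Raising to the power $D<N$ proves the theorem. ∎

### 3.3. Main Results: Controllers and Stability Analysis

Fix a spanning tree of depth $D$ with root $o$, and set $u_o=0$. For an agent $i\ne o$, let $p$ denote its parent and $h$ its depth. Agent $i$ uses only the reading
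$$r_i(k)=q_{\delta_k}(z_p(k)-z_i(k)).$$
Both constructions are scheduled, with the geometric zooming-in law $\delta_k=\delta_0\theta^{-k}$. The first is a simple cascade, which shows that the exponent $D$ is exact.

**Theorem 3.** *Let $\theta\ge2$ and $K\ge4(1+D\tau)\theta^D$. There is a memoryless controller such that $V(0)\le\delta_0/2$ implies $V(k)\le K\delta_k/2$ for all $k$. In particular, it achieves $\theta$ without saturation.*

**Proof.** Choose $g_i(k)=Ar_i(k)$ and put $\zeta_i=z_i-z_o$. If sample $k$ is unsaturated, then
$$\zeta_i(k+1)=A\zeta_p(k)+A\omega_i(k),\qquad|\omega_i(k)|\le\delta_k/2,$$
where $\omega_i(k)$ is the quantization error.

Assume that no sample before $k$ is saturated, and unroll this relation towards the root. For $s=1,\dots,\min\{h,k\}$ we obtain an error term of norm at most $(1+D\tau)\theta^s\delta_k/2$. If $k<h$, there is also an initial term of norm at most $(1+D\tau)\delta_0/2$. It satisfies the same bound with $s=k+1\le D$. Hence
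$$|\zeta_i(k)|\le(1+D\tau)\frac{\delta_k}2\sum_{s=1}^D\theta^s\le(1+D\tau)\theta^D\delta_k.$$
Thus $V(k)\le K\delta_k/2$, so sample $k$ is unsaturated on all edges, including those outside the tree. ∎

**Corollary 1.** *Let $\tau\le1$ and $\theta\ge d+2$. The least $K$ for which a scheduled scheme achieves $\theta$ without saturation lies between $\theta^D/(8N^5)$ and $5N\theta^D$.*

**Proof.** In (6), use $\theta-d-1\ge\theta/(d+2)$ and $d(d+2)\le4N^2$. In Theorem 3, use $1+D\tau\le N$ and round up to an even integer. ∎

By Remark 2, a substantially smaller $K$ requires cuts to saturate again and again. In the next construction each agent alternates between two locations. At one it is close enough to its parent to obtain an unsaturated reading. At the other it is close to its children, and it announces a large move to them by making a small one.

**Theorem 4.** *Let $\theta>1$ and*
$$K\ge\big((1+2\tau)\theta^2+3\big)^2.$$
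*On every quasi-strongly connected digraph there is a controller such that $V(0)\le\delta_0/2$ implies $V(k)\le C\delta_0\theta^{-k}$ for all $k$. The constant $C$ depends only on $\theta$, $\tau$ and $D$.*

**Proof.** Put
$$a=1+2\tau,\quad B=a\theta^2,\quad\Lambda=B+2,\quad c_0=0,\quad c_h=a\theta\Lambda(1+c_{h-1}).$$
Then $\|A\|,\|A^2\|\le a$ and $K\ge\Lambda^2+B$. Let $[\,\cdot\,]$ denote componentwise rounding to a nearest integer.

Each agent $i\ne o$ has a *station* $s_i$ and an estimate $\hat s_i$ of its parent's station. Initially $s_i(0)=\hat s_i(0)=z_i(0)$. For the root, set $s_o=z_o$ and $w_o=0$. Agent $i$ *listens* at samples $k\equiv h\pmod2$ and *talks* at the others. A non-root parent therefore talks exactly when its children listen.

*Talking.* The agent forms the integer vector
$$w_i(k)=\Big[\frac{\hat s_i(k)-s_i(k)}{c_h\delta_k}\Big]$$
and is located at $z_i(k)=s_i(k)+\Lambda\delta_kw_i(k)$. It then updates
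$$s_i(k+1)=A\big(s_i(k)+c_h\delta_kw_i(k)\big),\qquad\hat s_i(k+1)=A\hat s_i(k).$$

*Listening.* The agent is located at $z_i(k)=\hat s_i(k)$. It decodes $\hat w=[r_i(k)/(\Lambda\delta_k)]$ and updates
$$\hat s_i(k+1)=A\big(\hat s_i(k)+r_i(k)+(c_{h-1}-\Lambda)\delta_k\hat w\big),\qquad s_i(k+1)=As_i(k).$$

*Admissibility.* The prescribed locations are correct at $k=0$. Subtract $A^kz_i(0)$ from $s_i(k)$, $\hat s_i(k)$ and $z_i(k)$. By induction, the three results depend only on the readings of agent $i$ before sample $k$. Hence $g_i(k)=z_i(k+1)-Az_i(k)$ depends only on its readings through sample $k$, and can be realized by (2). No absolute state is needed.

*Invariants.* We prove by induction on $k$ that, for every $i\ne o$,
$$|\hat s_i(k)-s_p(k)|\le B\delta_k/2,\qquad|\hat s_i(k)-s_i(k)|\le(B+1)c_h\delta_k/2.\tag{11}$$
Both inequalities hold at $k=0$.

At any sample $k$ where (11) holds, each talker has $|w_i(k)|\le\Lambda/2$. For a listener,
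$$z_p(k)-z_i(k)=s_p(k)-\hat s_i(k)+\Lambda\delta_kw_p(k).$$
This has norm at most $(B+\Lambda^2)\delta_k/2\le K\delta_k/2$. Its quantization error $\omega$ therefore satisfies $|\omega|\le\delta_k/2$, and
$$|r_i(k)-\Lambda\delta_kw_p(k)|\le(B+1)\delta_k/2<\Lambda\delta_k/2.\tag{12}$$
Thus $\hat w=w_p(k)$, and the updates give $\hat s_i(k+1)-s_p(k+1)=A\omega$.

Now assume (11) through sample $k$. When $i$ talks, the difference $\hat s_i-s_p$ is simply multiplied by $A$. So at sample $k+1$ this difference equals $A^l\omega'$, where $l\in\{1,2\}$ and $|\omega'|\le\delta_{k+1-l}/2$. Here $\omega'$ is the latest quantization error at a listening sample, or the initial difference if $i$ has not yet listened. The norm is at most $a\theta^2\delta_{k+1}/2$, which proves the first inequality.

For the second, suppose first that $i$ talks at $k$. Then $\hat s_i(k+1)-s_i(k+1)=A\varepsilon$, where the rounding error satisfies $|\varepsilon|\le c_h\delta_k/2$. This is within the required bound.

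If $i$ listens at $k$, then
$$\hat s_i(k+1)-s_i(k+1)=A^2\varepsilon+A\big(r_i(k)-\Lambda\delta_kw_p(k)+c_{h-1}\delta_kw_p(k)\big),$$
where $|\varepsilon|\le c_h\delta_{k-1}/2$ for $k\ge1$ and $\varepsilon=0$ for $k=0$. The first term has norm at most $Bc_h\delta_{k+1}/2$. By (12), the second has norm at most
$$a\Lambda(1+c_{h-1})\delta_k/2=c_h\delta_{k+1}/2.$$
This completes the induction.

*Convergence.* Since $\Lambda\le c_h\le c_D$ for $h\ge1$, the invariants give $|s_i(k)-s_p(k)|\le\Lambda c_D\delta_k$ and $|z_i(k)-s_i(k)|\le\Lambda c_D\delta_k$. Summing along the tree yields
$$V(k)\le2(D+1)\Lambda c_D\,\delta_k.\qquad∎$$

**Remark 4.** In both constructions $g_i(k)=\zeta_i(k+1)-A\zeta_i(k)=O(\delta_k)$. The inputs (2) and the edge state between samples are therefore $O(\theta^{-t/\tau})$. In Theorem 4, $c_D\le(2a\theta\Lambda)^D$. For $\theta\ge2$ and $\tau\le1$ the prefactor is $\theta^{O(D)}$, which amounts to a single delay of $O(D)$ samples.

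**Remark 5.** With $J=2$, the known initial bound can be replaced by zooming out as in [6, 12]. Apply zero inputs and take $\delta_k=2^k$ until every scalar reading is $\pm\delta_k/2$. This happens because $V$ grows at most linearly. Since $K\ge4$, it certifies $V(k+1)\le(1+\tau)N\delta_k$, and either construction can then start.

**Remark 6.** The lower bounds depend on the zoom being shared. Suppose instead that tree edges at depth $h$ use the step $K^h\delta_k$. Under the controller of Theorem 3, the next tree-edge state is $A(r_p(k)-\omega_i(k))$, with $r_o=0$, and has norm at most $(1+\tau)K^h\delta_k$. So $K\ge2(1+\tau)\theta$ keeps the tree edges unsaturated. Theorem 4 creates such depth-dependent scales, $c_h\delta_k$, inside the controllers while leaving the quantizers unchanged.

## 4. Numerical Example

Consider a directed ring of $N$ agents, for which $d=2$ and $D=N-1$. Take $\tau=0.1$ and $\theta=4$. For scheduled schemes without saturation, Theorem 1 requires $K\ge4^{N-3}/N^3$. Theorem 4 requires only $K\ge22.2^2$, so $K=512$ works for every $N$.

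The table lists the bits $\lceil\log_2K\rceil$ per scalar reading. The entries are evaluated from the theorems, not obtained by simulation.

| $N$ | Necessary without saturation | Sufficient without saturation | Sufficient with saturation |
|---:|---:|---:|---:|
| 20 | 22 | 42 | 9 |
| 50 | 78 | 103 | 9 |
| 100 | 175 | 204 | 9 |
| 1000 | 1965 | 2007 | 9 |

## 5. Conclusion

We studied sampled second-order edge agreement with one shared zooming variable. For scheduled zooming, $\tau\le1$ and $\theta\ge d+2$, avoiding saturation costs $D\log_2\theta+O(\log N)$ bits per scalar reading on every quasi-strongly connected digraph. A supervisor with a fixed finite set of commands does not reduce the coefficient $D$ as $\theta\to\infty$. Allowing saturation reduces the cost to at most $4\log_2\theta+O(1)$ bits, independently of the graph.

The best coefficient of $\log_2\theta$ for scheduled schemes with saturation lies between 1 and 4, and is not determined here. Bound (6) gives no information for $\theta\le d+1$, and we make no claim about robustness to noise.

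## References

[1] R. Olfati-Saber, R. M. Murray, Consensus problems in networks of agents with switching topology and time-delays, IEEE Trans. Automat. Control 49 (2004).

[2] D. Zelazo, M. Mesbahi, Edge agreement: graph-theoretic performance bounds and passivity analysis, IEEE Trans. Automat. Control 56 (2011).

[3] D. V. Dimarogonas, K. H. Johansson, Stability analysis for multi-agent systems using the incidence matrix: quantized communication and formation control, Automatica 46 (2010).

[4] H. Liu, M. Cao, C. De Persis, Quantization effects on synchronized motion of teams of mobile agents with second-order dynamics, Systems Control Lett. 61 (2012).

[5] R. W. Brockett, D. Liberzon, Quantized feedback stabilization of linear systems, IEEE Trans. Automat. Control 45 (2000).

[6] D. Liberzon, Hybrid feedback stabilization of systems with quantized signals, Automatica 39 (2003).

[7] R. Carli, F. Bullo, S. Zampieri, Quantized average consensus via dynamic coding/decoding schemes, Int. J. Robust Nonlinear Control 20 (2010).

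[8] T. Li, M. Fu, L. Xie, J.-F. Zhang, Distributed consensus with limited communication data rate, IEEE Trans. Automat. Control 56 (2011).

[9] T. Li, L. Xie, Distributed coordination of multi-agent systems with quantized-observer based encoding-decoding, IEEE Trans. Automat. Control 57 (2012).

[10] Z. Qiu, L. Xie, Y. Hong, Data rate for distributed consensus of multi-agent systems with high order oscillator dynamics, arXiv:1609.09206.

[11] Average consensus with dynamic quantization framing and finite-time termination over limited-bandwidth directed networks, arXiv:2512.24700.

[12] Z. Zeng, X. Wang, Z. Zheng, L. Zhao, Edge agreement of second-order multi-agent system with dynamic quantization via directed edge Laplacian, arXiv:1601.05921.

[13] S. Tatikonda, S. Mitter, Control under communication constraints, IEEE Trans. Automat. Control 49 (2004).

[14] G. N. Nair, F. Fagnani, S. Zampieri, R. J. Evans, Feedback control under data rate constraints: an overview, Proc. IEEE 95 (2007).

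[15] N. A. Lynch, Distributed Algorithms, Morgan Kaufmann, 1996.

[16] A. Castañeda, P. Fraigniaud, A. Paz, S. Rajsbaum, M. Roy, C. Travers, Synchronous t-resilient consensus in arbitrary graphs, Information and Computation (2023).

[17] J. M. Hendrickx, R. M. Jungers, A. Olshevsky, G. Vankeerberghen, Graph diameter, eigenvalues, and minimum-time consensus, Automatica 50 (2014).

[18] H. S. Witsenhausen, A counterexample in stochastic optimum control, SIAM J. Control 6 (1968).

[19] H. Kobayashi, H. Hanafusa, T. Yoshikawa, Controllability under decentralized information structure, IEEE Trans. Automat. Control 23 (1978).

[20] L. H. Loomis, H. Whitney, An inequality related to the isoperimetric inequality, Bull. Amer. Math. Soc. 55 (1949).
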